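\documentclass[12pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem*{McD}{McDiarmid's Inequality}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\beta^\dagger}

\title{An elementary proof of an error bound for multivariate categorical
response regression in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Molstad and Rothman's error bound for penalized
bivariate categorical response regression, with the same tuning parameters,
sample size condition, constants, and probability. The original proof uses
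self-concordance, a third-derivative calculation, and a localization argument.
We replace all three by two applications of the inequality $e^{-t}\le 1/(1+t)$,
after which the bound follows by solving a linear inequality. Our proof needs the
restricted eigenvalue condition only for matrices whose rows sum to zero. This
restriction matters, because without it the condition fails for every nonzero
target. The argument also covers more than two responses, and yields a variant
of the bound in which predictors may outnumber subjects.
\end{abstract}

\section{Introduction}

When two categorical responses are measured on each subject, a predictor may
change their association, change only their marginal distributions, or have no
effect. \citet{MR} introduced a penalized likelihood estimator that separates
these three cases. Their main theorem bounds its estimation error under a
restricted eigenvalue condition on the Hessian of the loss at the true
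coefficients. The difficulty is that curvature is assumed at this one point,
whereas the multinomial loss flattens out far from it. In this article, we show
that an elementary inequality, applied to one response category at a time,
resolves this difficulty.

\subsection{Bivariate categorical response regression model}

Let the responses have $J\ge2$ and $K\ge2$ categories, and number the $q=JK$
category pairs by $[q]=\{1,\dots,q\}$. Subject $i\in[n]$ has non-random
predictors $x_i\in\R^p$, the $i$th row of $X\in\R^{n\times p}$. Its response
$y_i\in\R^q$ is the standard basis vector indicating the observed pair. For
$\beta\in\R^{p\times q}$, define the probability vector $\pi_i(\beta)$ by
\[
\pi_{i,l}(\beta)=\frac{\exp(x_i'\beta_{:,l})}{\sum_{k=1}^q\exp(x_i'\beta_{:,k})},
\qquad l\in[q].
\]
The model states that $y_i$ is a single multinomial trial with probabilities
$\pi_i(\beta^*)$ for an unknown $\beta^*$. Adding a constant to a row of $\beta$
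leaves every $\pi_i(\beta)$ unchanged. We call $\beta$ \emph{centered} if
$\beta1_q=0$, where $1_q$ is the vector of ones.

For matrices, we write $\langle U,W\rangle={\rm tr}(U'W)$,
$\|U\|_F^2=\langle U,U\rangle$, $\|U\|_{1,2}=\sum_m\|U_{m,:}\|_2$, and
$\|U\|_{\infty,2}=\max_m\|U_{m,:}\|_2$. For $b\in\R^q$ and a probability vector
$\pi$, the oscillation and the variance of $b$ are
\[
\osc(b)=\max_l b_l-\min_l b_l,\qquad
V_\pi(b)=\sum_l\pi_lb_l^2-\Big(\sum_l\pi_lb_l\Big)^2
=\min_{a\in\R}\sum_l\pi_l(b_l-a)^2 .
\]

\subsection{Existing proof techniques}

The proof of \citet{MR} has five lemmas. Two establish curvature: the third
derivative of the loss is bounded by its second, following \citet{TLC}, and the
self-concordant Taylor bound of \citet{Bach} is invoked. A third places the error
in a cone. A fourth localizes the error by showing that the objective increases
on a small sphere, following \citet{NRWY}. The fifth bounds the gradient at the
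true coefficients. We keep their argument for this last step, in shortened form,
and replace the other four. We know of no other proof of their theorem.
\citet{MZ} and \citet{ZMR} obtained bounds for different estimators, both under
sum-to-zero identifiability constraints.

Our starting point is due to \citet{HZ} and \citet{HSYYZ}, who analyze the lasso
by bounding a symmetrized Bregman divergence through the first-order optimality
condition. Inequality \eqref{eq:upper} below is their basic inequality, adapted
to two penalties. For the Cox model, \citet[Lemma 3.2]{HSYYZ} bound this
divergence from below by the Hessian form times $e^{-t}$, where $t$ is an
oscillation. Since $te^{-t}\to0$ as $t\to\infty$, a separate step is still needed
to exclude large errors.

We use the factor $1/(1+t)$ instead. Because $t/(1+t)$ is increasing, that step
disappears. Bounds with this factor are known in the literature on logistic
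bandits \citep{Faury,BGR}, where they are obtained by integrating a
self-concordance bound on the Hessian along a segment; see also \citet{STD}. Our
Lemma \ref{lem:tilt} could likewise be deduced by integrating the variance bound
that \citet[proof of Lemma 9]{Cohen} derive from a third cumulant and
Gr\"onwall's inequality. We therefore do not claim its statement as new. We prove
it without derivatives or integrals, by comparing a divergence term by term with
the second moment of a log-likelihood ratio, a device used for the
Kullback--Leibler divergence by \citet{BS}. Our contribution is to show that this
direct comparison suffices for the theorem, under exactly its original sample
size condition.

\section{Penalized likelihood estimator}\label{sec:est}

The scaled negative log-likelihood and its gradient are
\begin{equation}\label{eq:loss}
\cG(\beta)=\frac1n\sum_{i=1}^n\Big\{\log\sum_{l=1}^q\exp(x_i'\beta_{:,l})
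-x_i'\beta y_i\Big\},\qquad
\nabla\cG(\beta)=\frac1n\sum_{i=1}^n x_i\{\pi_i(\beta)-y_i\}'.
\end{equation}
Let $D\in\R^{q\times\binom J2\binom K2}$ have one column for each log odds ratio.
The column for $j<\check j$ and $k<\check k$ has entries $1$ at $(j,k)$ and
$(\check j,\check k)$, entries $-1$ at $(j,\check k)$ and $(\check j,k)$, and
zeros elsewhere. In particular, $D'1_q=0$. As in Section 3 of \citet{MR}, every
row of $\beta$ is penalized: for $\lambda,\gamma>0$, the estimator $\hat\beta$ is
any minimizer over $\R^{p\times q}$ of
\[
\cG(\beta)+\cP(\beta),\qquad\text{where}\quad
\cP(\beta)=\lambda\|\beta D\|_{1,2}+\gamma\|\beta\|_{1,2}.
\]
A minimizer exists because the objective is continuous and at least
$\gamma\|\beta\|_{1,2}$. Every minimizer is centered. Otherwise, subtracting the
row means would strictly decrease $\|\beta\|_{1,2}$ without changing
$\cG(\beta)$ or $\beta D$.

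\section{Statistical properties}\label{sec:theory}

The estimation target is $\bd=\beta^*-q^{-1}\beta^*1_q1_q'$, the centered version
of $\beta^*$. Write $\pi_i=\pi_i(\bd)$. The first two assumptions are those of
\citet{MR}.
\begin{itemize}
\item[] \textbf{A1.} The vectors $y_1,\dots,y_n$ are independent, and
$y_i\sim{\rm Multinomial}(1,\pi_i)$.
\item[] \textbf{A2.} Each column of $X$ satisfies $\|X_{:,m}\|_2^2\le n$.
\end{itemize}
Let $S$ and $S_L\subseteq S$ index the nonzero rows of $\bd$ and of $\bd D$,
respectively, and put $S_M=S\setminus S_L$ and $S_I=[p]\setminus S$. Fix
$\phi_1>1$ and $\phi_2>0$. For $\Delta\in\R^{p\times q}$, define
\begin{align*}
A(\Delta)&=(\phi_1+1)\|\Delta_{S,:}\|_{1,2}
 +\phi_1\phi_2\|\Delta_{S_L,:}D\|_{1,2},\\
B(\Delta)&=(\phi_1-1)\|\Delta_{S_I,:}\|_{1,2}
 +\phi_1\phi_2\|\Delta_{S_I\cup S_M,:}D\|_{1,2}.
\end{align*}
The cone and the compatibility constant of \citet{MR} are then
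\[
\mathbb C=\{\Delta\ne0:B(\Delta)\le A(\Delta)\},\qquad
\Psi(S_L)=\sup_{\Delta\ne0}\frac{\|\Delta_{S_L,:}D\|_{1,2}}{\|\Delta\|_F}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:M}
A(\Delta)\le M\|\Delta\|_F,\qquad\text{where}\quad
M=(\phi_1+1)\sqrt{|S|}+\phi_1\phi_2\Psi(S_L).
\end{equation}
The third assumption concerns the Hessian form at $\bd$,
\[
Q(\Delta)={\rm vec}(\Delta)'\nabla^2\cG(\bd){\rm vec}(\Delta)
=\frac1n\sum_{i=1}^nV_{\pi_i}(\Delta'x_i).
\]
\begin{itemize}
\item[] \textbf{A3.} (Restricted eigenvalue) The constant $\kappa>0$ satisfies
$Q(\Delta)\ge\kappa\|\Delta\|_F^2$ for all centered $\Delta\in\mathbb C$.
\end{itemize}
Molstad and Rothman take $\kappa$ to be
$\kappa(\mathcal S,\phi)=\inf_{\Delta\in\mathbb C}Q(\Delta)/\|\Delta\|_F^2$,
without centering, and assume that it is positive. Such a $\kappa$ satisfies A3,
so the theorem below contains theirs. The next remark explains why we use the
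weaker assumption.

\begin{remark}\label{rem:RE}
(i) If $\bd\ne0$, then $\kappa(\mathcal S,\phi)=0$.
(ii) If $\kappa_X>0$ and $\|X\Delta\|_F^2/n\ge\kappa_X\|\Delta\|_F^2$ for all
$\Delta\in\mathbb C$, then A3 holds with $\kappa=\kappa_X\min_{i,l}\pi_{i,l}$.
\end{remark}

We can now state Theorem 1 of \citet{MR}, followed by its sample size condition.

\begin{theorem}\label{thm:main}
Fix $c>2$, $\alpha\in(0,1)$, $\phi_1>1$, and $\phi_2>0$. Set
\[
\delta=\sqrt{\frac{JK}{4n}}+\sqrt{\frac{\log(p/\alpha)}{n}},\qquad
\gamma=\phi_1\delta,\qquad \lambda=\phi_2\gamma .
\]
Under A1--A3 and Condition \ref{cond}, with probability at least $1-\alpha$,
\[
\|\hat\beta-\bd\|_F\le\Phi_n:=\frac{cM\delta}{\kappa}
=\frac{c(\phi_1+1)\sqrt{|S_L|+|S_M|}+c\,\phi_1\phi_2\Psi(S_L)}{\kappa}\;\delta .
\]
\end{theorem}

\begin{condition}\label{cond}
With $d_n=\sqrt6\max_{i}\|x_i\|_2$ and $\omega_n=d_n\Phi_n$, we have
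$e^{-\omega_n}+\omega_n-\omega_n^2/c-1>0$.
\end{condition}

The proof is in Appendix \ref{sec:proof}. It also gives Corollary 1 of
\citet{MR}.

\begin{corol}\label{cor:12}
Let $L=\{2\phi_1\sqrt{|S|}+\phi_1\phi_2\Psi(S_L)\}/(\phi_1-1)$. In the setting of
Theorem \ref{thm:main}, $\|\hat\beta-\bd\|_{1,2}\le L\Phi_n$ with probability at
least $1-\alpha$.
\end{corol}

Condition \ref{cond} is demanding when $p$ is large, since $d_n^2\ge6p$ whenever
A2 holds with equality. Our proof uses $d_n$ only to bound an oscillation, so
changing one line gives the following variant.

\begin{corol}\label{cor:hd}
Assume A1--A3. Take $\alpha\in(0,1)$ and any
$\delta\ge\{1+\sqrt{\log(p/\alpha)}\}/\sqrt n$, and set $\gamma=\phi_1\delta$,
$\lambda=\phi_2\gamma$, and $R=\sqrt2L\max_{i,m}|X_{i,m}|$. If
$2RM\delta\le\kappa$, then $\|\hat\beta-\bd\|_F\le2M\delta/\kappa$ with
probability at least $1-\alpha$.
\end{corol}

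For bounded predictors, fixed $J$, $K$, $\phi_1$, $\phi_2$, and $\kappa$, and the
smallest permitted $\delta$, this requires only that $n$ exceed a constant
multiple of $|S|^2\{1+\log(p/\alpha)\}$.

\section{Generalization to more than two categorical responses}

With $G$ responses having $K_1,\dots,K_G$ categories, there are
$q=\prod_{j=1}^GK_j$ category combinations. The columns of $D$ are then the log
odds ratio contrasts for two responses with the others held fixed, so again
$D'1_q=0$. Our proofs use no other property of $D$, which gives the following
extension of Corollary 2 of \citet{MR}.

\begin{corol}\label{cor:mult}
Theorem \ref{thm:main} and Corollaries \ref{cor:12} and \ref{cor:hd} hold, with
$q$ in place of $JK$, for every $q\ge2$ and every matrix $D$ with $D'1_q=0$.
\end{corol}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Main proof}\label{sec:main}

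We use two lemmas, both proved in Section \ref{sec:lemmas}, and the following
form of $e^t\ge1+t$:
\begin{equation}\label{eq:exp}
e^{-t}\le\frac1{1+t},\qquad t\ge0 .
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $\pi\in\R^q$ be a probability vector, let $b\in\R^q$, and let
$\tilde\pi_l=\pi_le^{b_l}/\sum_k\pi_ke^{b_k}$ for $l\in[q]$. Then
\[
b'(\tilde\pi-\pi)\ge\frac{V_\pi(b)}{1+\osc(b)} .
\]
\end{lemma}

\begin{lemma}\label{lem:score}
Let $\sigma=\min(\sqrt q/2,\,1)$. Under A1 and A2, with probability at least
$1-\alpha$,
\[
\|\nabla\cG(\bd)\|_{\infty,2}\le\frac{\sigma+\sqrt{\log(p/\alpha)}}{\sqrt n}.
\]
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
By Lemma \ref{lem:score}, it suffices to argue on the event
$\|\nabla\cG(\bd)\|_{\infty,2}\le\delta$. Put $\Delta=\hat\beta-\bd$, which is
centered, and $r=\|\Delta\|_F$. We may assume $r>0$. We bound
\[
T=\langle\nabla\cG(\hat\beta)-\nabla\cG(\bd),\Delta\rangle
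\]
from both sides.

Let $b_i=\Delta'x_i$, so that $\osc(b_i)\le\sqrt2\|b_i\|_2\le d_nr$. Lemma
\ref{lem:tilt} with $\pi=\pi_i$ and $b=b_i$ has $\tilde\pi=\pi_i(\hat\beta)$.
Hence, by \eqref{eq:loss},
\begin{equation}\label{eq:lower}
T=\frac1n\sum_{i=1}^nb_i'\{\pi_i(\hat\beta)-\pi_i\}
\ge\frac{Q(\Delta)}{1+d_nr}\ge0 .
\end{equation}

For $t\in(0,1]$, minimality of $\hat\beta$ and convexity of $\cP$ give
\[
\cG(\hat\beta)-\cG(\hat\beta-t\Delta)\le\cP(\hat\beta-t\Delta)-\cP(\hat\beta)
\le t\{\cP(\bd)-\cP(\hat\beta)\}.
\]
Dividing by $t$ and letting $t\downarrow0$ shows that
$\langle\nabla\cG(\hat\beta),\Delta\rangle\le\cP(\bd)-\cP(\hat\beta)$. Also,
$-\langle\nabla\cG(\bd),\Delta\rangle\le\delta\|\Delta\|_{1,2}$. Now
$\|v\|_2-\|v+w\|_2$ is at most $\|w\|_2$, and equals $-\|w\|_2$ when $v=0$.
Applying this to each row of both penalties, we obtain
\begin{align}
T&\le\gamma\big(\|\Delta_{S,:}\|_{1,2}-\|\Delta_{S_I,:}\|_{1,2}\big)
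+\lambda\big(\|\Delta_{S_L,:}D\|_{1,2}-\|\Delta_{S_I\cup S_M,:}D\|_{1,2}\big)
+\delta\|\Delta\|_{1,2}\notag\\
&=\delta\{A(\Delta)-B(\Delta)\}.\label{eq:upper}
\end{align}

Since $T\ge0$, it follows that $\Delta\in\mathbb C$. Combining A3,
\eqref{eq:lower}, \eqref{eq:upper}, and \eqref{eq:M} therefore gives
\begin{equation}\label{eq:linear}
\frac{\kappa r^2}{1+d_nr}\le M\delta r ,
\end{equation}
which rearranges to $(c-\omega_n)r\le\Phi_n$. Finally, by Condition \ref{cond}
and \eqref{eq:exp},
\[
\frac{\omega_n^2}{c}<e^{-\omega_n}+\omega_n-1
\le\frac1{1+\omega_n}+\omega_n-1=\frac{\omega_n^2}{1+\omega_n}.
\]
Thus $c-\omega_n>1$, and so $r\le\Phi_n$. \hfill$\blacksquare$

\subsection{Proofs of results in Section \ref{sec:main}}\label{sec:lemmas}

\noindent\textbf{Proof of Lemma \ref{lem:tilt}.}
For every real $u$, \eqref{eq:exp} gives
\[
u(e^u-1)=|u|\,|e^u-1|\ge|u|(1-e^{-|u|})\ge\frac{u^2}{1+|u|}.
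\]
Let $a=\log\sum_k\pi_ke^{b_k}$ and $u_l=b_l-a$, so that
$\tilde\pi_l=\pi_le^{u_l}$. Since $a$ lies between $\min_kb_k$ and $\max_kb_k$,
we have $|u_l|\le\osc(b)$. The entries of $\tilde\pi-\pi$ sum to zero, so
\[
b'(\tilde\pi-\pi)=\sum_l\pi_lu_l(e^{u_l}-1)
\ge\frac{\sum_l\pi_l(b_l-a)^2}{1+\osc(b)}
\ge\frac{V_\pi(b)}{1+\osc(b)}.\qquad\blacksquare
\]

For Lemma \ref{lem:score} we follow \citet{MR} in using the bounded differences
inequality \citep{McD}. It is the only result that we quote.

\begin{McD}
Let $f$ be a real function of $n$ independent, finitely valued random variables.
Suppose that changing the $i$th variable alone changes $f$ by at most $c_i$, and
that $\sum_ic_i^2\le v$ for some $v>0$. Then
$P(f>\mathbb Ef+t)\le\exp(-2t^2/v)$ for all $t>0$.
\end{McD}

\noindent\textbf{Proof of Lemma \ref{lem:score}.}
The $m$th row of $\nabla\cG(\bd)$ has norm
$f_m=\|n^{-1}\sum_iX_{i,m}(\pi_i-y_i)\|_2$. The summands are independent with
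mean zero, and
$\mathbb E\|\pi_i-y_i\|_2^2=\sum_l\pi_{i,l}(1-\pi_{i,l})\le\sigma^2$. Hence
$(\mathbb Ef_m)^2\le\mathbb Ef_m^2\le\sigma^2/n$ by A2. Changing $y_i$ changes
$f_m$ by at most $\sqrt2|X_{i,m}|/n$, so McDiarmid's inequality applies with
$v=2/n$ and gives $P(f_m>\sigma/\sqrt n+t)\le e^{-nt^2}$. Take
$t=\sqrt{\log(p/\alpha)/n}$ and sum over $m\in[p]$. \hfill$\blacksquare$

\subsection{Proofs of Corollaries and Remarks}

\noindent\textbf{Proof of Remark \ref{rem:RE}.}
(i) Choose $m\in S$, and let $\Delta$ have $m$th row $1_q'$ and all other rows
zero. Then $\Delta_{S_I,:}=0$ and $\Delta D=0$, so $B(\Delta)=0$ and
$\Delta\in\mathbb C$. Each $\Delta'x_i$ is a constant vector, so $Q(\Delta)=0$.

(ii) If $\Delta$ is centered, then the entries of $b=\Delta'x_i$ sum to zero, so
$\sum_l(b_l-a)^2\ge\|b\|_2^2$ for all $a$. Hence
$V_{\pi_i}(b)\ge\|b\|_2^2\min_l\pi_{i,l}$. Averaging over $i$ gives the claim.
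\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:12}.}
On the event used in the main proof, the error $\Delta$ satisfies
$(\phi_1-1)\|\Delta_{S_I,:}\|_{1,2}\le B(\Delta)\le A(\Delta)\le Mr$. Therefore
\begin{equation}\label{eq:L}
\|\Delta\|_{1,2}\le\sqrt{|S|}\,r+\frac{Mr}{\phi_1-1}=Lr ,
\end{equation}
and $r\le\Phi_n$ on the same event. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:hd}.}
By Lemma \ref{lem:score}, the event $\|\nabla\cG(\bd)\|_{\infty,2}\le\delta$
still has probability at least $1-\alpha$. On this event, the derivations of
\eqref{eq:lower}--\eqref{eq:L} use neither the value of $\delta$ nor Condition
\ref{cond}. By \eqref{eq:L},
\[
\osc(b_i)\le\sqrt2\|b_i\|_2\le\sqrt2\max_m|X_{i,m}|\,\|\Delta\|_{1,2}\le Rr .
\]
So \eqref{eq:lower} and \eqref{eq:linear} hold with $R$ in place of $d_n$. This
gives $\kappa r\le M\delta(1+Rr)\le M\delta+\kappa r/2$, and the claim follows.
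\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:mult}.}
The arguments above involve $J$ and $K$ only through $q$. The form of $D$ enters
them only in Section \ref{sec:est}, where $D'1_q=0$ shows that $\hat\beta$ is
centered. \hfill$\blacksquare$

\end{document}
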